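# Matching Target Feature Expectations: The Boundary of Tractability

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that infers rewards from scored trajectories benefits from choosing behavior with prescribed feature expectations. Burchfiel, Tomasi, and Parr proved that finding a deterministic stationary policy that meets such a target is strongly NP-hard. We classify the approximate problem for every combination of four parameters: horizon, accuracy, number of features, and number of actions. Hardness persists with one feature and two actions, either at inverse-polynomial accuracy for any fixed discount, or at every nontrivial accuracy for long horizons. When horizon and accuracy are bounded, two randomized algorithms apply. The first is polynomial for arbitrarily many features if the number of actions is bounded. The second is fixed-parameter tractable for arbitrarily many actions if the number of features is a parameter. A reduction from Clique shows that neither proviso can be removed, under a standard assumption.

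## Introduction

An expert who cannot perform a task may still be able to grade attempts at it. Distance Minimization IRL (El Asri, Laroche, and Pietquin 2013) uses such grades to fit a reward that is linear in state features. The fit is reliable only in the feature directions that the graded trajectories cover. A learner that generates its own demonstrations would therefore like to steer its feature expectations toward a chosen point.

Burchfiel, Tomasi, and Parr (2016, Theorem 3) showed that hitting such a point is strongly NP-hard. Their reduction concerns deterministic stationary policies; for randomized policies the problem is a linear program. It uses one feature for each variable of a 3-SAT formula and requires an exact match. This leaves open whether the difficulty survives with few features or with a tolerance for error.

We strengthen that theorem to hardness of approximation with a single feature, and determine how far such strengthenings can go. With a bounded horizon and a fixed tolerance, the problem is polynomial as soon as either the features or the actions are bounded in number. In the first case, the degree of the polynomial is an absolute constant. Both algorithms rest on a rounding theorem whose error does not depend on the size of the MDP.

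## Related Work

NP-hardness for deterministic stationary policies with several criteria goes back to Feinberg (2000) and to Chatterjee, Majumdar, and Henzinger (2006). It holds for two objectives (Delgrange et al. 2020). For undiscounted reachability, even a single equation is strongly NP-complete (Gerlach et al. 2025). Our single-feature theorems add approximation gaps: an inverse-polynomial gap at every fixed discount, and the largest possible gap for long horizons. The latter uses disjoint paths, as do the hardness results of Wu, Demeulemeester, and Matuschke (2024) for robust policies.

Exact methods use integer programming (Dolgov and Durfee 2005; Delgrange et al. 2020). The closest approximation schemes are those of McMahan (2024; 2025), for one constraint or a constant number of constraints. The deterministic policies they return use memory, so they do not solve the stationary problem.

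It is known that the occupancy measure of a randomized policy is a mixture of those of deterministic policies (Feinberg and Rothblum 2012). We need a mixture that is also concentrated. Ours is the action marginal of the random forest of Wilson (1996), and its analysis adapts the last-exit construction behind the Markov chain tree theorem (Anantharam and Tsoucas 1989). Deriving concentration from a resampling step follows the spirit of Stein's method (Chatterjee 2007). Our searches use random separation (Cai, Chan, and Chan 2006) and color coding (Alon, Yuster, and Zwick 1995). Table 1 summarizes the results.

**Table 1: Complexity of matching a target.** Here $H$ is the horizon, $\epsilon$ the tolerance, $k$ the number of features, $q$ the number of actions, and $\ell$ the input length.

| Bounded parameters | Randomized algorithm | Lower bound |
|---|---|---|
| $H,\ 1/\epsilon,\ k$, with or without $q$ | $f(H,1/\epsilon,k)\,\ell^{O(1)}$ (Thm. 3) | |
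| $H,\ 1/\epsilon,\ q$ | polynomial (Thm. 2) | W[1]-hard (Thm. 6) |
| $H,\ 1/\epsilon$ | $\ell^{O(\log \ell)}$ (Thm. 2) | not polynomial unless Clique is fixed-parameter tractable (Thm. 6) |
| any set omitting $1/\epsilon$ | | NP-hard (Thm. 4) |
| any set omitting $H$ | | NP-hard (Thm. 5) |

## Method

Consider an MDP with finite state set $S$, a set $A$ of $q\ge2$ actions, transition probabilities $T(v\mid s,a)$, start distribution $D$, discount $\gamma\in(0,1)$, and features $\phi:S\to[-1,1]^k$. All data are rational. Let $H=1/(1-\gamma)$, and let $\|\cdot\|$ be the maximum norm.

A *policy* is a map $\pi:S\to A$. A *randomized policy* $\sigma$ assigns a distribution $\sigma(\cdot\mid s)$ to each state, and $P_\sigma$ is its transition matrix. The feature expectations and their normalization are

$$\mu(\sigma)=\sum_{t\ge0}\gamma^tE[\phi(s_t)\mid\sigma],\qquad \nu(\sigma)=\mu(\sigma)/H\in[-1,1]^k .$$

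Given a target $x\in[-1,1]^k$ and $\epsilon\in(0,1]$, the **$\epsilon$-matching problem** asks for a policy $\pi$ with

$$\|\nu(\pi)-x\|\le \mathrm{OPT}+\epsilon,\qquad\text{where}\quad \mathrm{OPT}=\min_{\pi':S\to A}\|\nu(\pi')-x\| .$$

Exact matching asks whether $\mathrm{OPT}=0$. We write $\pi^*$ for a fixed policy attaining OPT.

An *episode* starts from $D$. At each step it draws an action, and then either ends in the current state, with probability $1-\gamma$, or makes the transition. The expected feature vector of its final state is $\nu(\sigma)$.

The *occupancy measure* $d_\sigma(s,a)$ is the expected number of times that an episode draws $a$ at $s$. For any function of state-action pairs, omitting the action means summing over it. Thus $\sum_s d_\sigma(s)=H$ and $\mu(\sigma)=\sum_s d_\sigma(s)\phi(s)$. Occupancy measures are exactly the nonnegative solutions of

$$d(v)=D(v)+\gamma\sum_{s,a}T(v\mid s,a)\,d(s,a)\qquad(v\in S). \tag{1}$$

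A solution is realized by $\sigma(a\mid s)=d(s,a)/d(s)$, with an arbitrary choice where $d(s)=0$ (Puterman 1994, Section 6.9). We write $\nu(d)$ for $\nu(\sigma)$.

### Rounding a Randomized Policy

Define the *conflict* of $\sigma$ by

$$C(\sigma)=\sum_s\sum_{a\ne b}d_\sigma(s,a)\,d_\sigma(s,b),$$

where the inner sum is over ordered pairs. We show that small conflict permits accurate rounding.

Drawing each state's action independently is biased, because episodes can revisit states. We correct the bias with a determinant:

$$\rho_\sigma(\pi)=\frac{\det(I-\gamma P_\pi)}{\det(I-\gamma P_\sigma)}\prod_s\sigma(\pi(s)\mid s). \tag{2}$$

These determinants are positive, since $I-\beta P$ is invertible for every stochastic $P$ and every $\beta\in[0,\gamma]$. Linearity of the determinant in each row shows that $\rho_\sigma$ sums to one.

Let $\sigma[s\to a]$ be $\sigma$ with the action at $s$ fixed to $a$. By the same linearity, the event $\pi(s)=a$ has probability

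$$\sigma(a\mid s)\,\frac{\det(I-\gamma P_{\sigma[s\to a]})}{\det(I-\gamma P_\sigma)},$$

and the conditional law given this event is $\rho_{\sigma[s\to a]}$. We can therefore sample $\rho_\sigma$ in polynomial time, one state at a time.

**Lemma 1.** *Draw $\pi\sim\rho_\sigma$ and store it in a table. Independently run an episode of $\sigma$. Whenever the episode draws an action, overwrite the table entry of the current state with that action. Let $\pi'$ be the final table and $u$ the final state. For every policy $\tau$ and state $s$,*

$$\Pr[\pi'=\tau,\ u=s]=(1-\gamma)\,\rho_\sigma(\tau)\,d_\tau(s).$$

Proof: Write $\rho=\rho_\sigma$ and $\tau_a=\tau[s\to a]$. Let $f(\tau,s)$ be the expected number of steps at which the state is $s$ and the table, just after overwriting, is $\tau$. The probability in question is $(1-\gamma)f(\tau,s)$.

Just before such an overwrite, the table is some $\tau_a$. Separating the first step from later ones gives

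$$f(\tau,s)=\sigma(\tau(s)\mid s)\sum_a\Big[\rho(\tau_a)D(s)+\gamma\sum_v f(\tau_a,v)P_{\tau_a}(v,s)\Big]. \tag{3}$$

This system has the form $f=f_0+\gamma fQ$ with $Q$ stochastic, so its solution is unique. It suffices to check that $f(\tau,s)=\rho(\tau)d_\tau(s)$ solves it.

With this choice, (1) turns the bracket into $\rho(\tau_a)d_{\tau_a}(s)$. By Cramer's rule, $\det(I-\gamma P_{\tau_a})\,d_{\tau_a}(s)$ is the determinant of $I-\gamma P_{\tau_a}$ with row $s$ replaced by $D$. That matrix does not depend on $a$. Hence

$$\rho(\tau_a)d_{\tau_a}(s)=\kappa\,\sigma(a\mid s)$$

for some $\kappa$ independent of $a$. Both sides of (3) then equal $\kappa\,\sigma(\tau(s)\mid s)$. □

**Theorem 1.** *If $\pi\sim\rho_\sigma$, then*

$$E\|\nu(\pi)-\nu(\sigma)\|\le4\sqrt{C(\sigma)\ln(2k)} .$$

Proof: Take $\pi,\pi',u$ from Lemma 1. The lemma shows that $\pi'\sim\rho_\sigma$ and $E[\phi(u)\mid\pi']=\nu(\pi')$. The last action of the episode is $\pi'(u)$. Computing in two ways the probability that the last state and action are $(s,a)$ gives

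$$E\,d_\pi(s,a)=d_\sigma(s,a). \tag{4}$$

Put

$$Z=\nu(\pi)-\nu(\sigma),\qquad Z'=\nu(\pi')-\nu(\sigma),\qquad Y=\phi(u)-\nu(\sigma).$$

Then $\|Y\|\le2$ and $E[Y\mid\pi']=Z'$. Moreover, $Y$ has mean zero and is independent of $\pi$.

Episodes of two fixed policies can be coupled to agree until they visit a state at which the policies differ. Therefore

$$\|Z'-Z\|\le2\sum_s d_\pi(s)\,\mathbf 1[\pi'(s)\ne\pi(s)] .$$

Given $\pi$, the entry at $s$ changes with probability at most $\sum_{b\ne\pi(s)}d_\sigma(s,b)$. Together with (4), this yields

$$E\|Z'-Z\|\le2C(\sigma). \tag{5}$$

For $\lambda>0$ let $F(z)=\lambda^{-1}\ln\sum_e\exp(\lambda\langle e,z\rangle)$, where $e$ ranges over the $2k$ signed coordinate vectors. This function is convex, $F(z)\ge\|z\|$, and $F(0)=\ln(2k)/\lambda$. Its Hessian is $\lambda$ times the covariance matrix of a distribution on the vectors $e$. Hence $|y^T\nabla^2F(z)\,w|\le\lambda\|y\|\|w\|$, and

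$$\begin{aligned}
E\,F(Z')-F(0)&\le E\langle Z',\nabla F(Z')\rangle\\
&=E\langle Y,\nabla F(Z')\rangle\\
&=E\langle Y,\nabla F(Z')-\nabla F(Z)\rangle\\
&\le2\lambda\,E\|Z'-Z\|\ \le\ 4\lambda C(\sigma).
\end{aligned}$$

The third line uses the independence of $Y$ and $Z$. Thus $E\|Z'\|\le\ln(2k)/\lambda+4\lambda C(\sigma)$. Taking the infimum over $\lambda$ proves the claim. □

### Matching with Many Features

Small conflict is a nonconvex condition. It can be enforced by linear constraints once every state has a preferred action. Set

$$m=\big\lceil1024\,H^2\lceil\log_2 2k\rceil/\epsilon^2\big\rceil,\qquad\eta=H/m .$$

Given a policy $\pi_0$, which we call a *plan*, consider the linear program

$$\min_{d\ge0}\|\nu(d)-x\|\quad\text{subject to (1) and}\quad\sum_{a\ne\pi_0(s)}d(s,a)\le2\eta\quad(s\in S). \tag{6}$$

It is always feasible, since $d_{\pi_0}$ satisfies the constraints. Call the plan *good* if some feasible $d$ has $\|\nu(d)-\nu(\pi^*)\|\le\eta$.

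**Lemma 2.** *Given a good plan, $\epsilon$-matching can be solved in polynomial time with probability at least $1/2$.*

Proof: Solve (6), let $\sigma$ realize the solution $d$, and draw $\pi\sim\rho_\sigma$. Since the plan is good,

$$\|\nu(\sigma)-x\|\le\mathrm{OPT}+\eta\le\mathrm{OPT}+\epsilon/2 .$$

In any pair of distinct actions at $s$, at least one differs from $\pi_0(s)$. Hence

$$C(\sigma)\le\sum_s2\cdot2\eta\cdot d(s)=4H^2/m .$$

Theorem 1 bounds the expected rounding error by $8H\sqrt{\ln(2k)/m}\le\epsilon/4$. By Markov's inequality, the error is at most $\epsilon/2$ with probability at least $1/2$. □

Suppose a procedure produces a good plan with probability at least $p$. We run it $\lceil4/p\rceil$ times, apply Lemma 2 to each plan, evaluate the resulting policies exactly, and keep the best. This succeeds with probability at least $1-e^{-2}>2/3$.

**Theorem 2.** *A randomized algorithm solves $\epsilon$-matching with probability at least $2/3$ in time*

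$$q^m\,\ell^{O(1)}=(2k)^{O(H^2\log q/\epsilon^2)}\,\ell^{O(1)} .$$

*For fixed $\gamma$, $\epsilon$ and $q$, this is polynomial for any number of features.*

Proof: Fewer than $m$ states have $d_{\pi^*}(s)>\eta$. A uniformly random plan agrees with $\pi^*$ on all of them with probability at least $q^{-m}$. In that case $d_{\pi^*}$ is feasible for (6), so the plan is good. □

### Matching with Many Actions

When $q$ is large, guessing the actions of $\pi^*$ is too expensive. We instead guess what $\pi^*$ accrues from each frequently visited state, and search for any actions that can deliver those amounts. Routes found separately might crowd onto one state and demand different actions there. Additional features that record the load on each class of a random coloring prevent this.

**Theorem 3.** *A randomized algorithm solves $\epsilon$-matching with probability at least $2/3$ in time*

$$m^{O(m^2(k+m^2))}\,\ell^{O(1)} .$$

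*The first factor depends only on $H$, $\epsilon$ and $k$. The exponent of $\ell$ is an absolute constant, for any number of actions.*

Proof: Let $R=4m^2$ and $\delta=1/(2m)$. For $W\subseteq S$ and a nonnegative vector $b$ on $S$, a *leg from $b$ to $W$* is a pair of nonnegative vectors $y(v,a)$ and $z(v)$, with $z$ supported on $W$, such that

$$y(v)+z(v)=b(v)+\gamma\sum_{s,a}T(v\mid s,a)\,y(s,a)\qquad(v\in S). \tag{7}$$

Here $y$ represents freely chosen actions and $z$ represents mass handed over to the plan. Summing (7) gives

$$\sum_vz(v)\le\sum_vb(v). \tag{8}$$

Construct a plan as follows.

1) Color each state independently and uniformly with $c(s)\in\{1,\dots,R\}$. Define vectors in $\mathbb R^{k+R}$ by $\psi_0(s)=(\phi(s),0)$ and $\psi_1(s)=(\phi(s),e_{c(s)})$, where $e_j$ is the $j$th coordinate vector.

2) Draw $g_1,\dots,g_R\in\mathbb R^{k+R}$ with all coordinates independent and uniform on $\delta\mathbb Z\cap[-H-\delta,H+\delta]$. This grid has at most $4Hm+3\le m^2$ points. Define the *payoff* of a leg as
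$$\Psi(y,z)=\sum_vy(v)\psi_1(v)+\sum_vz(v)g_{c(v)} .$$

3) Say that $W$ *supports* $(s,a)$ if some leg from $\gamma T(\cdot\mid s,a)$ to $W$ satisfies
$$\|\psi_0(s)+\Psi(y,z)-g_{c(s)}\|\le\delta. \tag{9}$$
This is a linear feasibility problem. Start from $W=S$, and repeatedly delete from $W$ any state that has no action supported by the current $W$.

4) At each remaining state let $\pi_0(s)$ be a supported action. Define $\pi_0$ arbitrarily elsewhere.

These steps take time polynomial in $\ell$ and $m$. We show that the plan is good with probability $m^{-O(m^2(k+m^2))}$, which proves the theorem.

*The favorable event.* Let $K=\{s:d_{\pi^*}(s)>H/R\}$, so that $|K|<R$. The coloring is injective on $K$ with probability at least $R^{-R}$. Let $\Lambda_j$ be the sum of $d_{\pi^*}(v)$ over the states $v\notin K$ of color $j$. Then

$$E\sum_j\Lambda_j^2\le\sum_{v\notin K}d_{\pi^*}(v)^2+\frac{H^2}R\le\frac{2H^2}R=\frac{\eta^2}2 .$$

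Thus all $\Lambda_j\le\eta$ with probability at least $1/2$, independently of the colors on $K$.

Let $U(s)$ be the expected discounted sum collected by $\pi^*$ from $s$, when states in $K$ pay $\psi_0$ and all other states pay $\psi_1$. Then

$$\|U(s)\|\le H,\qquad\sum_sD(s)U(s)=(\mu(\pi^*),\Lambda).$$

Given a coloring that is injective on $K$, we have

$$\|g_{c(s)}-U(s)\|\le\delta/2\qquad(s\in K) \tag{10}$$

with probability at least $m^{-2R(k+R)}$. The three conditions hold together with probability at least $\tfrac12R^{-R}m^{-2R(k+R)}$, which has the required form. Assume from now on that they hold.

*No state of $K$ is deleted.* Let $b$ have total mass at most one. Run episodes of $\pi^*$ from $b$ and interrupt them on arrival in $K$, including arrival at time zero. The expected action counts $y$ and the interruption probabilities $z$ form a leg from $b$ to $K$. The Markov property gives

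$$\sum_vb(v)U(v)=\sum_vy(v)\psi_1(v)+\sum_vz(v)U(v).$$

By (8) and (10),

$$\Big\|\Psi(y,z)-\sum_vb(v)U(v)\Big\|\le\delta/2. \tag{11}$$

For $s\in K$ take $b=\gamma T(\cdot\mid s,\pi^*(s))$. Then $U(s)=\psi_0(s)+\sum_vb(v)U(v)$, so (10) and (11) imply (9). Every $W\supseteq K$ therefore supports $(s,\pi^*(s))$. By induction over the deletions, the final $W$ contains $K$.

*The legs combine into a feasible solution.* Applying (11) with $b=D$ gives a leg $(y_D,z_D)$ to $W$ whose payoff is within $\delta/2$ of $(\mu(\pi^*),\Lambda)$. For each $s\in W$ choose a leg $(y_s,z_s)$ to $W$ that witnesses (9) for $\pi_0(s)$.

Each $z_s$ has mass at most $\gamma$ by (8). Hence

$$w=z_D+\sum_{s\in W}w(s)z_s \tag{12}$$

has a nonnegative solution supported on $W$, with $\sum_sw(s)\le H$. Define

$$y=y_D+\sum_{s\in W}w(s)y_s,\qquad d(v,a)=y(v,a)+w(v)\,\mathbf 1[a=\pi_0(v)] .$$

Adding the equations (7), with weight $1$ for the leg from $D$ and weight $w(s)$ for the leg of $s$, shows that $d$ satisfies (1).

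Now add the vectors inside the norms in (9), with weights $w(s)$. By (12), their sum is

$$\sum_vw(v)\psi_0(v)+\sum_vy(v)\psi_1(v)-\Psi(y_D,z_D),$$

and its norm is at most $\delta H$. Consequently,

$$\Big\|\sum_vw(v)\psi_0(v)+\sum_vy(v)\psi_1(v)-(\mu(\pi^*),\Lambda)\Big\|\le\delta H+\delta/2\le\eta .$$

The first $k$ coordinates give $\|\nu(d)-\nu(\pi^*)\|\le\eta/H\le\eta$. The last $R$ coordinates give $\sum_{v:c(v)=j}y(v)\le\Lambda_j+\eta\le2\eta$ for each color $j$. In particular, $y(v)\le2\eta$ at every state. So $d$ is feasible for (6), and the plan is good. □

### Hardness with One Feature

Both algorithms are exponential in the accuracy and in the horizon. Neither dependence can be made polynomial unless NP has randomized polynomial-time algorithms. In the constructions below, if only one transition is specified at a state, all actions there use it.

**Theorem 4.** *Fix any rational $\gamma\in(0,1)$. It is strongly NP-hard to distinguish $\mathrm{OPT}=0$ from $\mathrm{OPT}\ge1/\mathrm{poly}(|S|)$. This holds with two actions, a single feature with values in $\{0,1\}$, and absorption within two steps.*

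Proof: We reduce from Clique, which is NP-complete (Karp 1972). Let the graph be $(V,E)$ and the clique size be $r$. We may assume $r\le|V|$ and $\binom r2\le|E|$. Put

$$\alpha=2|E|+1,\qquad\beta=(\alpha+2)|E|+1,\qquad B=\beta|V|+(\alpha+2)|E| .$$

1) Create an absorbing goal and an absorbing sink. The feature is the indicator of the goal.

2) Create a state $s_+$ that moves to the goal. For each vertex $v$, create a state $s_v$ whose two actions move to the goal and to the sink.

3) For each vertex $v$, create a start state of probability $\beta/B$ that moves to $s_v$.

4) For each edge $\{v,v'\}$, create a start state of probability $(\alpha+2)/B$. Its first action moves to the sink. Its second moves to $s_+,s_v,s_{v'}$ with probabilities proportional to $\alpha,1,1$.

A policy selects the set $X$ of vertices sent to the goal and the set $Y$ of edges that use the second action. Let $J$ count the incidences between $X$ and $Y$. The goal is reached at time two or never, so

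$$\nu(\pi)=\frac{\gamma^2}B\big(\beta|X|+\alpha|Y|+J\big).$$

Choose the target

$$x=\frac{\gamma^2}B\Big(\beta r+\alpha\binom r2+2\binom r2\Big).$$

We have $J<\alpha$ and $\alpha|Y|+J<\beta$, and the same bounds hold for the corresponding terms of $x$. Thus $\nu(\pi)=x$ exactly when $|X|=r$, $|Y|=\binom r2$ and $J=2\binom r2$. These conditions say that $X$ is an $r$-clique with edge set $Y$. Any other policy misses $x$ by at least $\gamma^2/B$. All numerators and denominators are polynomially bounded. □

Since $\mu=H\nu$, Theorem 4 implies the hardness theorem of Burchfiel, Tomasi, and Parr.

**Theorem 5.** *Let $k=1$ and let $\gamma$ be part of the input. Then $1$-matching is solvable in polynomial time. For every fixed $\epsilon<1$, $\epsilon$-matching is strongly NP-hard, even with two actions and $H=O(|S|)$.*

Proof: Compute policies that minimize and maximize $\nu$, and return the one nearer to $x$. If $x$ lies outside the interval between their values, this policy is optimal. Otherwise its error is at most $1$.

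For hardness, take a directed graph with distinct vertices $a_1,b_1,a_2,b_2$. Deciding whether it has vertex-disjoint paths from $a_1$ to $b_1$ and from $a_2$ to $b_2$ is NP-complete (Fortune, Hopcroft, and Wyllie 1980). By replacing the outgoing edges of each vertex with a binary tree, we may assume out-degree at most two. Let $n$ be the number of vertices, and fix a rational $\theta$ with $0<\theta<(1-\epsilon)/2$.

1) The states are the vertices and an absorbing sink. The start state is $a_1$, and $b_2$ is absorbing.

2) From $b_1$, move to $a_2$ or to the sink with probability $1/2$ each.

3) At every other vertex, the actions follow the outgoing edges, or lead to the sink if there are none.

4) Set $\phi(b_2)=1$ and $\phi=-1$ elsewhere. Let $x=0$ and $\gamma=1-\theta/(2n)$.

A policy, together with the step from $b_1$ to $a_2$, determines one walk from $a_1$. If the walk never reaches $b_2$, then $\nu=-1$. Otherwise it reaches $b_2$ along a simple path of some length $t\le n$, and $\gamma^t\ge1-\theta/2$.

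If this path avoids $b_1$, then $\nu=2\gamma^t-1\ge1-\theta$. If it passes through $b_1$, then $|\nu|=1-\gamma^t\le\theta$. A policy of the last kind exists exactly when the two disjoint paths do. Hence $\mathrm{OPT}\le\theta$ if they exist and $\mathrm{OPT}\ge1-\theta$ otherwise. Since $\theta+\epsilon<1-\theta$, a solution to $\epsilon$-matching distinguishes the two cases. □

### Hardness with Many Features

It remains to show that Theorem 2 needs its bound on the actions, and that Theorem 3 needs its bound on the features. Finding an $r$-clique in an $n$-vertex graph is W[1]-complete (Downey and Fellows 1995). The standard assumption is that no algorithm, even a randomized one, solves it in time $f(r)n^{O(1)}$.

**Theorem 6.** *(a) The $\epsilon$-matching problem is W[1]-hard in each one of the parameters $q$, $1/\epsilon$ and $H$, with the other two fixed at suitable constants.*

*(b) Fix a rational $\gamma\in(0,1)$ and let $\epsilon=\gamma/32$. A polynomial-time algorithm for $\epsilon$-matching would solve Clique in time $2^{O(r)}n^{O(1)}$. For $0<\alpha<1$, an algorithm with running time $\ell^{O((\log\ell)^{1-\alpha})}$ would solve 3-SAT with $N$ clauses in time $2^{O(N^{1-\alpha/2})}$.*

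Proof: Take a Clique instance with $2\le r\le n$, and let $M=8\lceil\log_2n\rceil$. By Hoeffding's inequality, at most $2^Me^{-M/8}\le2^M/n$ binary strings of length $M$ lie at Hamming distance less than $M/4$ from a given string. Greedy selection therefore assigns codewords to the $n$ vertices, at pairwise distance at least $M/4$, in polynomial time.

Call $w\in\{0,1\}^{2M}$ *bad* if it has distance at least $M/8$ from every concatenation of the codewords of two adjacent vertices. Bad strings exist: any codeword repeated twice is one. Given a factorization $r=ghp$ into positive integers, build the following MDP.

1) Split $\{1,\dots,r\}$ into $g$ groups of size $hp$.

2) For each group and each position $l\le M$, create a complete $2^p$-ary tree of depth $h$. Actions move deterministically to children, and leaves are absorbing. The start distribution is uniform on the $gM$ roots.

3) Identify the leaves of this tree with the assignments of one bit $z_i(l)$ to each index $i$ in the group. A policy thus selects arbitrary strings $z_1,\dots,z_r\in\{0,1\}^M$.

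4) Create a feature for each pair $i<j$ and each bad $w$. At a leaf for position $l$, it receives $1/2$ if the leaf assigns $z_i(l)=w(l)$, and a further $1/2$ if the leaf assigns $z_j(l)=w(M+l)$. It is zero at internal nodes. Let $x=0$.

The construction takes time $2^{O(r)}n^{O(1)}$, and

$$\nu_{i,j,w}(\pi)=\frac{\gamma^h}g\Big(1-\frac{\operatorname{dist}(z_iz_j,w)}{2M}\Big).$$

If an $r$-clique exists, selecting its codewords gives $\mathrm{OPT}\le\frac{15}{16}\gamma^h/g$.

Conversely, suppose $\|\nu(\pi)\|<\gamma^h/g$. Then no $z_iz_j$ is bad. So for each pair $i<j$, the strings $z_i$ and $z_j$ are at distance less than $M/8$ from the codewords of two adjacent vertices. A string is that close to at most one codeword. The vertex obtained from $z_i$ is therefore the same in every pair, and these vertices form an $r$-clique.

Thus $\epsilon$-matching decides Clique whenever $\epsilon\le\gamma^h/(32g)$. Three choices prove (a):

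- For $(g,h,p)=(1,1,r)$, fix $\gamma$ and $\epsilon=\gamma/32$. Then $q=2^r$.
- For $(g,h,p)=(r,1,1)$, fix $\gamma$ and $q=2$. Take $\epsilon=\gamma/(32r)$.
- For $(g,h,p)=(1,r,1)$, fix $q=2$ and $\epsilon=1/128$. Take $H=r$, so that $\gamma^h\ge1/4$.

The first choice also proves the first claim of (b).

For the second claim we use the standard reduction from 3-SAT to small cliques. Split the clauses into $r=\lceil\sqrt N\rceil$ blocks of at most $r$ clauses. For each block, create a vertex for every assignment to its variables that satisfies it. Join consistent assignments from different blocks. The graph has at most $r8^r$ vertices, and it has an $r$-clique exactly when the formula is satisfiable. The first choice above gives $\log\ell=O(\sqrt N)$, and the stated bound follows. □

## Discussion and Conclusions

Matching feature expectations with a deterministic stationary policy is hard for three separate reasons: fine accuracy, a long horizon, or many features together with many actions. The first two cause hardness with a single feature. When all three are absent, the problem has a randomized polynomial-time solution. Under the standard assumptions above, it is fixed-parameter tractable exactly when the parameters include $H$, $1/\epsilon$ and $k$.

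The algorithms use the target only in the objective of (6). Replacing that objective by $\max_j(\nu_j(d)-x_j)$ gives the same guarantees for minimizing the largest violation in a constrained MDP.

Several questions remain. The algorithms are randomized, their constants are too large for direct use, and we have not determined the optimal powers of $H$ and $1/\epsilon$ in their exponents. The instances in Theorem 6 have $\mathrm{OPT}>0$, so that theorem does not cover the special case in which an exact match is promised.
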